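\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\def\opt{\mathsf{OPT}}
\def\alg{\mathsf{ALG}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}

\begin{document}

\title{Scheduling with Locking Slots and Subadditive Utilities: Competitive Ratio $1+\frac12\log_2 d$, Tight When the Window $d$ Is a Power of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online scheduler trades the quality of information against age and energy, and may revise the contents of a time slot until that slot locks. We study this problem when the net utility of every packet and every slot is an arbitrary subadditive function, possibly negative and non-monotone. This allows interference, power control, and correlation among the samples sent in a slot. We assume that each packet can be sent during a window of $d$ slots, that $d$ is known, that utilities in future slots are known for the packets that have arrived, and that computation is unrestricted. A randomized batching algorithm is shown to be $(1+\frac12\log_2 d)$-competitive against an oblivious adversary. No algorithm has ratio below $1+\frac12\lfloor\log_2 d\rfloor$, even for indivisible packets and slots whose utility is a monotone submodular quality minus a linear energy cost. The optimal ratio is therefore determined exactly when $d$ is a power of two, and within an additive $1/2$ otherwise. For indivisible packets, the optimal deterministic ratio is $\Theta(\sqrt d)$.
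\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that many sensors report to a monitor over a shared wireless medium. Sending a sample improves the monitor's estimate, but it uses energy, and its benefit depends on when it is sent. Samples sent together also affect one another. Their links interfere, which raises the power needed, and their contents overlap, which lowers their joint worth. The scheduler has to weigh these effects without knowing which samples will come next.

Rajaraman, Vaze and Reddy \cite{rvr} formulated the tradeoff between quality, age and energy as the age and quality of information (AQI) problem, with worst case inputs. Their work builds on the age of information metric \cite{kaul}. Other models that combine age and distortion appear in \cite{bastopcu,yao}. A central idea of \cite{rvr} is \emph{locking}: the assignment of packets to a slot is tentative until the slot expires.

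Two general results are proved in \cite{rvr}. The first is a $2$-competitive algorithm for weighted matching with locking. It applies when packets are indivisible, their values add up, and the energy is a convex function of the number of packets sent. The second is that the greedy algorithm of \cite{fnw} is $2$-competitive for allocation with locking, provided that the objective is monotone and submodular. Neither result applies once packets interact within a slot and energy is charged, since quality minus cost is not monotone. The greedy algorithm then has an unbounded ratio (Section \ref{subsec:corr}). That algorithm also never revises an assignment. What can be guaranteed by a scheduler that makes full use of locking?

We answer this question for all \emph{subadditive} utilities, that is, whenever transmissions are never worth more together than apart. The answer depends only on the number $d$ of slots during which a packet can be sent. It does not depend on the number of packets, the range of their values, or the energy function.

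Matching with locking was studied earlier by Riedel \cite{riedel} under the name of online request server matching, with an upper bound of $2$ and a deterministic lower bound equal to the golden ratio. The golden ratio is achievable for packets with fixed weights and deadlines \cite{vcjs}. For monotone submodular bins without revocation, the ratio $2$ is optimal among polynomial time algorithms unless $\mathrm{NP}=\mathrm{RP}$ \cite{kpv}.

Utilities beyond the submodular class have mostly been studied in combinatorial auctions, where the set function belongs to the \emph{arriving} party. If items can be reassigned, a greedy rule is $2$-competitive for XOS buyers, whose valuations are maxima of additive functions \cite{dns}. Subadditive buyers admit constant ratios given their distributions \cite{cc}, or one sample from each \cite{cd}. In our problem the slots also have set functions, and the ground sets of these functions grow over time. Deng, Panigrahi and Zhang \cite{dpz} consider items that arrive and must be sold before they expire, and prove a lower bound for XOS valuations that is polynomial in the number of items. The decision deadline there belongs to an item. Here it belongs to a slot, whose contents are fixed all at once. To our knowledge, no bounds were known for subadditive slots with locking.

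\subsection{Contributions}
All results assume the information model of Section \ref{sec:model}, a known window length $d$, and no limit on computation.
\begin{itemize}
\item We give a randomized algorithm that is $(1+\frac12\log_2 d)$-competitive for all subadditive packet and slot utilities (Theorem \ref{thm:upper}). It optimizes over batches with a random period and a random offset. Batching \cite{ashlagi}, shifting \cite{hm} and the random choice of a scale \cite{abfr} are established techniques. The sharp constant comes from choosing the periods so that every transmission of an optimal schedule survives with \emph{the same} probability, and from the fact that the survivors form intervals.

\item We prove that no randomized algorithm has ratio below $1+\frac12\lfloor\log_2 d\rfloor$ (Theorem \ref{thm:lower}). Thus the batching algorithm is exactly optimal when $d$ is a power of two. The bound holds for indivisible packets in each of three settings: additive values with pairwise conflicts, monotone XOS slots, and monotone submodular quality minus linear energy. In particular, no algorithm extends the constant guarantee of \cite{rvr} to submodular objectives that are not monotone.

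\item For indivisible packets, we show that the optimal deterministic ratio lies between $\sqrt d-1$ and $4\sqrt d+2$ (Theorem \ref{thm:det}). Randomization therefore gives an exponential improvement.
\end{itemize}

\section{System Model}\label{sec:model}
Time is divided into slots $t=1,2,\dots$, and finitely many packets arrive. Packet $p$ arrives at the start of slot $A_p$ and consists of finitely many sub-packets. It is \emph{indivisible} if it has only one, in which case we identify the two. The \emph{window} of $p$ is $\{A_p,\dots,A_p+d-1\}$.

A \emph{schedule} $S$ is a set of pairs $(r,t)$, where $r$ is a sub-packet and $t$ lies in the window of its packet, such that each sub-packet occurs at most once. We write $S_p$ for the pairs of $S$ that belong to packet $p$, and $S^t$ for the set of sub-packets sent in slot $t$.

\begin{definition}\label{def:sub}
A set function $f$ with values in $\mathbb R\cup\{-\infty\}$ is \emph{subadditive} if $f(\emptyset)=0$ and $f(X\cup Y)\le f(X)+f(Y)$ for all disjoint $X,Y$ whose union is in its domain.
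\end{definition}

The value $-\infty$ marks an infeasible set. A subset of a set with finite value also has finite value, and a sum of subadditive functions is subadditive. Examples are all submodular functions that vanish on $\emptyset$, all XOS functions, and $-g(|X|)$ for convex $g$ with $g(0)=0$.

\begin{problem}[Subadditive Scheduling with Locking]\label{prob:main}
Each packet $p$ has a subadditive utility $V_p$, and each slot $t$ has a subadditive utility $F_t$. The objective is to maximize
\begin{equation}\label{eq:obj}
Z(S)=\sum_p V_p(S_p)+\sum_t F_t(S^t).
\end{equation}
The algorithm knows $d$. At the start of slot $s$, it learns the packets with $A_p=s$ and their functions $V_p$. For every $t\ge s$, it also learns $F_t$ on the sets of sub-packets that have arrived so far. It then chooses $S^s$, and slot $s$ locks.
\end{problem}

Assignments to unlocked slots can be changed freely, so only the choice made at the time of locking is part of the problem. An algorithm is \emph{$\rho$-competitive} if its schedule $\alg$ satisfies
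\[
\rho\,\bbE[Z(\alg)]\ge Z(\opt)
\]
for every input, where $\opt$ is an optimal offline schedule. The input is fixed before the algorithm makes its random choices. The empty schedule shows that $Z(\opt)\ge0$.

\begin{rem}\label{rem:scope}
With windows of length $d$, Problem \ref{prob:main} contains the binary AQI problem of \cite{rvr}, where $F_t(X)=-g(|X|)$. It also contains packets with many sub-packets, a concave quality function and an arbitrary age cost for each sub-packet. The general AQI problem of \cite{rvr} instead charges age once per packet, at its last sub-packet. The resulting $V_p$ need not be subadditive, and our results cover that problem only when it is.
\end{rem}

\section{An Optimal Randomized Algorithm}
Algorithm \ref{alg:batch} collects packets for $W$ slots, schedules them optimally over a block of $W$ slots, and repeats. A small period loses the transmissions that $\opt$ makes long after arrival. A large period usually loses those that $\opt$ makes soon after arrival. The distribution of $W$ makes the loss the same at every age.

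\begin{algorithm}[H]
\caption{Random batching}\label{alg:batch}
\begin{algorithmic}[1]
\State $L\gets\lceil\log_2 d\rceil$, \ $\rho_d\gets L/2+d/2^L$
\State Draw $W$: each of $2^0,\dots,2^{L-1}$ with probability $1/(2\rho_d)$, and $d$ with probability $d/(2^L\rho_d)$
\State Draw $U$ uniformly from $\{0,\dots,W-1\}$
\State Call an integer $\tau$ an \emph{epoch} if $\tau\equiv U \pmod W$
\For{each epoch $\tau\ge1$, after the arrivals of slot $\tau$}
\State Find a schedule $G[\tau]$ that maximizes $Z$, using only packets with $\tau-W<A_p\le\tau$ and slots $\tau\le t<\tau+W$
\State Transmit according to $G[\tau]$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For Problem \ref{prob:main}, Algorithm \ref{alg:batch} is $\rho_d$-competitive, and
\[
\rho_d\le 1+\tfrac12\log_2 d .
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. Each transmission of $\opt$ is allowed by the batches with probability $1/\rho_d$. This is not sufficient by itself, because a random subset that contains each element with probability $q$ can retain much less than a $q$ fraction of a subadditive value \cite{feige}. Here, however, the surviving transmissions of a packet form an interval of slots, and those of a slot form an interval of arrival times. Random intervals incur no such loss.

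\begin{rem}
Finding $G[\tau]$ is an offline instance of the same problem, and can be NP-hard. If each such instance is solved within a factor $\alpha\ge1$, the same proof gives the ratio $\alpha\rho_d$.
\end{rem}

Algorithm \ref{alg:batch} never combines packets from different batches, and its epochs ignore the input. Even so, it cannot be improved when $d$ is a power of two.

\begin{theorem}\label{thm:lower}
No randomized online algorithm for Problem \ref{prob:main} has competitive ratio below
\[
1+\tfrac12\lfloor\log_2 d\rfloor .
\]
This holds even if all packets are indivisible, $V_p\equiv0$, and the slot utilities, which may vary with $t$, are all of any one of the following types:
\begin{enumerate}
\item[(a)] additive on the independent sets of a conflict graph, and $-\infty$ on other sets;
\item[(b)] monotone XOS;
\item[(c)] $Q_t(X)-c|X|$, where $Q_t$ is monotone and submodular and $c>0$ is the same in all slots.
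\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. A batch of packets arrives in each slot, and is valuable in the $1$st, $2$nd, $4$th, $8$th, \dots\ slots of its window. At each of these levels, only a small hidden part of the batch is compatible with later arrivals. The hidden parts are nested, and each is revealed just after the previous level locks. Hence $\opt$ can use every level, while an online algorithm that uses one level in full also spends the packets needed for all later ones. Making wrong choices conflict with all later arrivals is a familiar device from online independent sets \cite{himt}. With locking, it has no effect on a single slot, since the algorithm can wait. The loss comes from the way the slots are interleaved.

\section{Deterministic Algorithms}\label{sec:det}
In this section, packets are indivisible. For a set $X$ of packets, let
\[
\bar F_t(X)=\max_{Y}\Big[F_t(Y)+\sum_{p\in Y}V_p(\{(p,t)\})\Big],
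\]
where $Y$ ranges over the subsets of $X$ whose packets all have $t$ in their windows. Then $\bar F_t$ is non-negative, monotone and subadditive. Let
\begin{equation}\label{eq:M}
M_t(X)=\max\sum_{u\ge t}\bar F_u(Y_u),
\end{equation}
where the maximum is over disjoint subsets $Y_t,Y_{t+1},\dots$ of $X$. This is the most that $X$ alone can earn from slot $t$ onwards.

Algorithm \ref{alg:det} keeps a tentative set $\Pi_u$ for each future slot $u$, and a pool $X$ of unassigned packets. It replaces the whole plan if the pool is worth more than twice as much. It gives the current slot to the pool if this beats the plan for that slot and recovers enough of the pool's value.

\begin{algorithm}[H]
\caption{Plan and pool}\label{alg:det}
\begin{algorithmic}[1]
\State $X\gets\emptyset$, and $\Pi_u\gets\emptyset$ for all $u$
\For{$t=1,2,\dots$}
\State Add the packets with $A_p=t$ to $X$
\State $H_t\gets\sum_{u\ge t}\bar F_u(\Pi_u)$
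\If{$M_t(X)>2H_t$} \Comment{replan}
\State $(\Pi_u)_{u\ge t}\gets$ a maximizer in \eqref{eq:M}; \ $X\gets\emptyset$
\ElsIf{$\bar F_t(X)>\max\big\{\bar F_t(\Pi_t),\frac{M_t(X)}{2\sqrt d}\big\}$}
\State $\Pi_t\gets X$; \ $X\gets\emptyset$ \Comment{override}
\EndIf
\State Send a subset of $\Pi_t$ that attains $\bar F_t(\Pi_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
For Problem \ref{prob:main} with indivisible packets, Algorithm \ref{alg:det} is $(4\sqrt d+2)$-competitive. No deterministic algorithm has ratio below $\sqrt d-1$, even in any one of the settings (a), (b), (c) of Theorem \ref{thm:lower}.
\end{theorem}

The proof is in Appendix \ref{app:det}.

\section{Special Cases and an Extension}\label{sec:special}
\subsection{Interference and Power Control}
Let each packet be indivisible and have its own link. In slot $t$, let $\gamma_t(q,p)\ge0$ be the gain from the transmitter of $q$ to the receiver of $p$. A set $X$ can be delivered with powers $P_p\ge0$ if
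\[
\gamma_t(p,p)P_p\ge 1+\sum_{q\in X\setminus\{p\}}\gamma_t(q,p)P_q\quad\text{for all }p\in X.
\]
Let $g_t(X)$ be the least total power that suffices, or $\infty$ if none does. Powers that work for a set also work for its subsets, so $-g_t$ is subadditive. Thus, if the gains between arrived packets are known throughout their windows, Theorem \ref{thm:upper} applies to total value minus energy, with arbitrary age costs.

The lower bounds apply too, even if every packet has value $2$ throughout its window. Take an instance of type (a), with weights $w_t(p)\in[0,1]$ as in our constructions. Set $\gamma_t(p,p)=1/(2-w_t(p))$, and let the cross gain be $1$ for conflicting pairs and $0$ for the others. A conflicting pair would need $P_p\ge1+P_q$ and $P_q\ge1+P_p$, which is impossible. A set without conflicts has net utility $\sum_p w_t(p)$. So, for arbitrary time-varying gains and $d$ a power of two, the optimal randomized ratio for throughput minus energy is exactly $1+\frac12\log_2 d$.

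\subsection{Correlated Samples}\label{subsec:corr}
Let the samples $X$ delivered in slot $t$ have a monotone submodular quality $Q_t(X)$, and let each transmission cost $c$. For $c=0$, the greedy algorithm of \cite{rvr} is $2$-competitive. For $c=1$, it fails already with $d=1$. Take
\[
Q(\{p\})=1+\epsilon,\quad Q(\{q\})=2,\quad Q(\{p,q\})=2+\epsilon .
\]
If $p$ is presented first, the greedy algorithm accepts it and earns $\epsilon$, while $\opt$ earns $1$. Theorem \ref{thm:lower}(c) shows that no other algorithm has a ratio independent of $d$. Theorem \ref{thm:upper} gives the right dependence on $d$, for every convex energy cost.

\subsection{Advance Notice of Packets}
A source may be able to announce a packet before it is ready. Say that there are $h$ \emph{slots of notice} if everything that Problem \ref{prob:main} reveals at time $s$ is revealed at time $s-h$.

\begin{proposition}\label{prop:notice}
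With a known number $h$ of slots of notice, Problem \ref{prob:main} has a randomized algorithm with ratio at most
\[
1+\frac12\log_2\frac{d+h}{1+h}.
\]
This is optimal whenever $(d+h)/(1+h)$ is a power of two.
\end{proposition}

The proof is in Appendix \ref{app:notice}. In particular, notice proportional to the window length restores a constant ratio.

\section{Conclusions}
For subadditive utilities and a window of $d$ slots, the optimal randomized ratio with locking is $1+\frac12\log_2 d$ when $d$ is a power of two, and is within $1/2$ of this value otherwise. For indivisible packets, the optimal deterministic ratio is $\Theta(\sqrt d)$. We have not determined the exact randomized ratio for other values of $d$, or the deterministic ratio for packets with several sub-packets. Our results also do not change the known constants for matching or for monotone submodular objectives.

\appendices
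\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Write $\Lambda(x)=\max\{0,1-|x-1|\}$. The proof uses two lemmas, which are stated and proved after it.

\begin{proof}
Let $O=\opt$. Call a pair $(r,t)\in O_p$ \emph{kept} if $\{A_p,\dots,t\}$ contains exactly one epoch. Equivalently, there is an epoch $\tau$ with
\begin{equation}\label{eq:kept}
\tau-W<A_p\le\tau\le t<\tau+W .
\end{equation}
Let $O[\tau]$ be the set of pairs of $O$ that satisfy \eqref{eq:kept} for the epoch $\tau$, and let $\hat O=\bigcup_\tau O[\tau]$. The schedule $O[\tau]$ is one of the candidates for $G[\tau]$. Different epochs share no packet and no slot, so $Z$ is additive across epochs. For every outcome of $(W,U)$, therefore,
\begin{equation}\label{eq:dominate}
Z(\alg)=\sum_\tau Z(G[\tau])\ge\sum_\tau Z(O[\tau])=Z(\hat O).
\end{equation}

Consider $m$ consecutive integers. The number of residues modulo $W$ that occur exactly once among them is $m$ if $m\le W$, is $2W-m$ if $W\le m\le 2W$, and is $0$ otherwise. Given $W$, they contain exactly one epoch with probability $\Lambda(m/W)$. For $1\le m\le d$, averaging over $W$ gives the probability
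\begin{equation}\label{eq:survive}
\frac1{\rho_d}\Big(\frac12\sum_{j=0}^{L-1}\Lambda\Big(\frac m{2^j}\Big)+\frac d{2^L}\cdot\frac md\Big)=\frac1{\rho_d},
\end{equation}
by Lemma \ref{lem:tent}.

Since $Z(O)\ge0$, every term of \eqref{eq:obj} is finite at $O$. Fix a packet $p$, and partition $O_p$ into $d$ parts according to the slot used. If $\tau$ is the first epoch with $\tau\ge A_p$, the kept parts are those whose slots lie in $[\tau,\tau+W)$. They form a random interval, which by \eqref{eq:survive} contains each of the $d$ positions with probability $1/\rho_d$. Lemma \ref{lem:interval} gives
\[
\bbE[V_p(\hat O_p)]\ge V_p(O_p)/\rho_d .
\]
Now fix a slot $t$, and partition $O^t$ into $d$ parts according to arrival time. If $\tau$ is the last epoch with $\tau\le t$, the kept parts are those whose arrival times lie in $(\tau-W,\tau]$. In the same way,
\[
\bbE[F_t(\hat O^t)]\ge F_t(O^t)/\rho_d .
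\]
Adding these inequalities and using \eqref{eq:dominate}, we obtain $\bbE[Z(\alg)]\ge Z(O)/\rho_d$.

Finally, let $x=d/2^L\in(\frac12,1]$. The inequality $x\le1+\frac12\log_2x$ is tight at $x=\frac12$ and $x=1$, and so holds between them by concavity. Adding $L/2$ to both sides gives $\rho_d\le1+\frac12\log_2 d$.
\end{proof}

\begin{lemma}\label{lem:tent}
For every integer $L\ge0$ and real $x\in[1,2^L]$,
\[
\frac12\sum_{j=0}^{L-1}\Lambda\Big(\frac x{2^j}\Big)+\frac x{2^L}=1 .
\]
\end{lemma}
\begin{proof}
For $L=0$ we have $x=1$. Otherwise, choose $0\le k\le L-1$ with $2^k\le x\le2^{k+1}$. The terms with $j<k$ vanish. The term $j=k$ equals $2-x/2^k$. The terms with $j>k$ equal $x/2^j$ and add up to $x/2^k-x/2^{L-1}$. The whole sum is thus $2-x/2^{L-1}$.
\end{proof}

\begin{lemma}\label{lem:interval}
Let $f$ be subadditive, let $X$ be the disjoint union of $X_1,\dots,X_d$, and let $f(X)$ be finite. Let $I$ be a random interval of $\{1,\dots,d\}$, possibly empty, such that $\bbP(i\in I)=q$ for every $i$. Then
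\[
\bbE\Big[f\Big(\bigcup_{i\in I}X_i\Big)\Big]\ge q\,f(X).
\]
\end{lemma}
\begin{proof}
For $0\le a<b\le d$, let $x_{ab}=\bbP(I=\{a+1,\dots,b\})$ and $f_{ab}=f(X_{a+1}\cup\dots\cup X_b)$. All $f_{ab}$ are finite, and the expectation equals $\sum_{a<b}x_{ab}f_{ab}$ because $f(\emptyset)=0$.

For each $i$, we have $\sum_{a<i\le b}x_{ab}=q$. Subtracting the equations for $i$ and $i+1$ gives $\sum_a x_{ai}=\sum_b x_{ib}$ for $0<i<d$. Hence $x$ is a flow of value $q$ from $0$ to $d$ in the acyclic graph with arcs $(a,b)$. Decompose it into paths from $0$ to $d$, with non-negative weights of total $q$. The arcs of each path partition $X$, so their values $f_{ab}$ add up to at least $f(X)$. Summing over the paths proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first treat the three types together. Suppose that each slot $t$ has weights $w_t(p)\in[0,1]$ and a conflict graph on the packets. Let $w_t(X)$ be the total weight of $X$, and let $e_t(X)$ be the number of conflicting pairs in $X$. Define
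\begin{align*}
F^{a}_t(X)&=w_t(X)\text{ if }e_t(X)=0,\text{ and }-\infty\text{ otherwise},\\
F^{b}_t(X)&=\max\{w_t(Y):Y\subseteq X,\ e_t(Y)=0\},\\
F^{c}_t(X)&=w_t(X)-e_t(X).
\end{align*}
The first function has type (a). The second is a maximum of non-negative additive functions, one for each independent set, and has type (b). The third is submodular, since the number of conflicts that a new packet creates grows with the set. If $c$ is the total number of packets, then $Q_t(X)=F^c_t(X)+c|X|$ is also monotone. So the third function has type (c).

All three agree on sets without conflicts. All three are at most $F^b_t$. For $F_t^c$, this follows by deleting one packet from each conflicting pair, which loses weight at most $e_t(X)$. Their values on arrived packets depend only on the weights of those packets and the conflicts among them. It therefore suffices to bound the algorithm's gain under $F^b_t$, allowing it to see these weights and conflicts, and to exhibit a good offline schedule without conflicts.

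\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $L=\lfloor\log_2 d\rfloor$. The case $L=0$ is trivial, so let $L\ge1$. Fix integers $K\ge2$ and $N\ge1$.

\paragraph{The input}
In each slot $s=1,\dots,N$, a batch of $K^L$ packets $(s,u)$ arrives, indexed by the strings $u\in\{1,\dots,K\}^L$. Draw independent uniform strings $\sigma_1,\dots,\sigma_N$ from the same set. Call $(s,u)$ \emph{$j$-good} if $u$ and $\sigma_s$ agree in their first $j$ symbols. Every packet is $0$-good, and each batch has $K^{L-j}$ packets that are $j$-good.

For $0\le j\le L$, batch $s$ is at \emph{level $j$} in slot $s+2^j-1$, which lies in its window. Each of its packets has weight $2K^{-L}$ at level $0$, and weight $K^{j-L}$ at level $j\ge1$. These weights are at most $1$. In all other slots, the batch has weight $0$ and no conflicts. In a given slot, at most one batch is at each level, and lower levels belong to younger batches. The conflicts in that slot are as follows.
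\begin{enumerate}
\item[(C1)] Two packets at level $j$ conflict if their strings differ within the first $j$ symbols.
\item[(C2)] A packet at level $j$ that is not $j$-good conflicts with every packet at a lower level.
\end{enumerate}

\paragraph{The offline schedule}
Send each packet at the largest level $j$ for which it is $j$-good. Neither rule creates a conflict. For $j<L$, each batch sends $(1-1/K)K^{L-j}$ packets at level $j$, and it sends one packet at level $L$. Since level $0$ has double weight, for all strings $\sigma_s$ we have
\begin{equation}\label{eq:optlb}
Z(\opt)\ge N(L+2)(1-1/K).
\end{equation}

\paragraph{Splitting the online gain}
Fix a deterministic online algorithm. Let $n_{s,j}$ be the number of $j$-good packets of batch $s$ that it sends at level $j$. We claim that
\begin{equation}\label{eq:split}
Z(\alg)\le (N+d-1)+\sum_{s=1}^N\sum_{j=0}^L K^{j-L}n_{s,j}.
\end{equation}
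Only slots $1,\dots,N+d-1$ can contribute. In one such slot, let $Y$ be a subset of the packets sent that has no conflicts and attains $F^b_t$. The double sum accounts for the full weight of the good packets of $Y$ at levels $j\ge1$, and for half the weight of its packets at level $0$. We show that the remaining weight is at most $1$.

If every packet of $Y$ that has a level is good for it, the remainder is at most $K^L\cdot K^{-L}=1$. Otherwise, let $j\ge1$ be the highest level at which $Y$ contains a packet that is not $j$-good. By (C2), $Y$ has no packet at a lower level, so the remainder comes only from level $j$. By (C1), $Y$ has at most $K^{L-j}$ packets at that level, and their total weight is at most $1$. This proves \eqref{eq:split}.

\paragraph{What the algorithm knows}
Fix $s$ and $j$. The string $\sigma_s$ affects the input only through (C2), in the slots where batch $s$ is at a level $i\ge1$. In such a slot, its first $i$ symbols determine the conflicts of batch $s$ with the batches at levels $i'<i$. These batches arrive at times
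\[
s+2^i-2^{i'}\ge s+2^{i-1}.
\]
For $i>j$, this is later than slot $s+2^j-1$. Hence everything that the algorithm has seen by that slot is determined by the strings $\sigma_{s'}$ with $s'\ne s$ and the first $j$ symbols of $\sigma_s$.

Condition on these data. They determine the set sent in slot $s+2^j-1$ and the number $n_{s,j}$, while $(s,\sigma_s)$ is uniform among the $K^{L-j}$ packets of batch $s$ that are $j$-good. Taking expectations,
\[
\bbP\big((s,\sigma_s)\text{ is sent at level }j\big)=K^{j-L}\,\bbE[n_{s,j}].
\]
The packet $(s,\sigma_s)$ is sent at most once, so
\begin{equation}\label{eq:once}
\sum_{j=0}^L K^{j-L}\,\bbE[n_{s,j}]\le1 .
\end{equation}

\paragraph{Conclusion}
By \eqref{eq:split} and \eqref{eq:once}, every deterministic algorithm has expected gain at most $2N+d-1$. Averaging over its random choices, the same holds for any randomized algorithm. So there are fixed strings $\sigma_1,\dots,\sigma_N$ on which its expected gain is at most $2N+d-1$. By \eqref{eq:optlb}, its competitive ratio is at least
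\[
\frac{N(L+2)(1-1/K)}{2N+d-1},
\]
which tends to $1+L/2$ as $N,K\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:det}}\label{app:det}
\begin{proof}[Proof of the upper bound]
Let $X_t$ be the pool just after the arrivals of slot $t$, let $m_t=M_t(X_t)$, and let $z_t\ge0$ be the gain in slot $t$. Thus $Z(\alg)=\sum_t z_t$. Partition the slots into the replan slots $\mathcal R$, the override slots $\mathcal V$, and the remaining slots $\mathcal N$. Let $P=\sum_{t\in\mathcal R}m_t$.

For $t\in\mathcal R$, we have $H_{t+1}=m_t-z_t$ and $H_t<m_t/2$, so $H_{t+1}-H_t\ge m_t/2-z_t$. In every other slot, the gain is at least the planned value of that slot, so $H_{t+1}-H_t\ge-z_t$. Since $H_t=0$ for $t=1$ and for all large $t$, summing gives
\begin{equation}\label{eq:P}
P\le 2Z(\alg).
\end{equation}
A plan made in slot $\tau$ has value $m_\tau$, and has no value in slots after $\tau+d-1$. An override changes only the current slot. Hence
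\begin{equation}\label{eq:H}
\sum_t H_t\le dP .
\end{equation}

The pools $X_\tau$ with $\tau\in\mathcal R\cup\mathcal V$ are disjoint. A packet that has arrived by slot $t$ lies in one of them with $\tau\le t$, or else $t\in\mathcal N$ and the packet lies in $X_t$. Split each set $\opt^t$ accordingly. By subadditivity and monotonicity of $\bar F_t$,
\begin{align*}
Z(\opt)&\le\sum_{\tau\in\mathcal R\cup\mathcal V}\ \sum_{t\ge\tau}\bar F_t(\opt^t\cap X_\tau)+\sum_{t\in\mathcal N}\bar F_t(X_t)\\
&\le P+\sum_{t\in\mathcal V}m_t+\sum_{t\in\mathcal N}\bar F_t(X_t),
\end{align*}
where the second line uses \eqref{eq:M}. For $t\in\mathcal V$, the override test gives $m_t\le2\sqrt d\,z_t$. For $t\in\mathcal N$, both tests fail, so
\[
\bar F_t(X_t)\le z_t+\frac{m_t}{2\sqrt d}\le z_t+\frac{H_t}{\sqrt d}.
\]
Using \eqref{eq:H} and then \eqref{eq:P},
\begin{align*}
Z(\opt)&\le(1+\sqrt d)P+2\sqrt d\,Z(\alg)\\
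&\le(4\sqrt d+2)Z(\alg).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the lower bound]
We use weights and conflicts as in Appendix \ref{app:lower}, which covers all three types. Let $d\ge2$ and $y=1/\sqrt d$. In each slot $s=1,\dots,d-1$, one packet $p_s$ arrives. It has weight $y$ in slot $s$, weight $1$ in slot $d$, and weight $0$ elsewhere. Call it \emph{early} if the algorithm sends it in slot $s$. The only conflicts are in slot $d$, where $p_s$ conflicts with every earlier packet that is not early. Since the algorithm is deterministic, this defines a fixed input.

Suppose that $k$ packets are early. The others conflict pairwise in slot $d$, so $Z(\alg)\le ky+1$. The early packets have no conflicts among themselves. An offline schedule can send them in slot $d$, and send each other packet on arrival. Therefore
\begin{align*}
Z(\opt)&\ge k(1-y)+(d-1)y\\
&\ge(\sqrt d-1)(ky+1),
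\end{align*}
because $1-y=(\sqrt d-1)y$ and $(d-1)y\ge\sqrt d-1$.
\end{proof}

\section{Proof of Proposition \ref{prop:notice}}\label{app:notice}
\begin{proof}
Let $a=h+1$ and $D=d+h$, and let $B_p=A_p-h$ be the time at which $p$ is announced. Its window consists of the slots $t$ with $a\le t-B_p+1\le D$.

For the upper bound, let $L=\lceil\log_2(D/a)\rceil$ and $\rho=L/2+D/(a2^L)$. Run Algorithm \ref{alg:batch} from time $1-h$, with $B_p$ in place of $A_p$. Take $W=a2^j$ with probability $1/(2\rho)$ for each $0\le j<L$, and $W=D$ with the remaining probability. For $a\le m\le D$, Lemma \ref{lem:tent} with $x=m/a$ shows that $m$ consecutive integers contain exactly one epoch with probability $1/\rho$. This replaces \eqref{eq:survive}. The rest of Appendix \ref{app:upper} is unchanged, and gives the ratio $\rho\le1+\frac12\log_2(D/a)$.

For the lower bound, let $D=a2^L$. Use the input of Appendix \ref{app:lower}, with batch $s$ announced in slot $s$ and placed at level $j$ in slot $s+a2^j-1$. These slots lie in its window. The conflicts that depend on $\sigma_s$ at level $i$ involve batches announced no earlier than $s+a2^{i-1}$. For $i>j$, this is after the slot of level $j$ locks. So \eqref{eq:optlb} and \eqref{eq:once} still hold, and \eqref{eq:split} holds with $D$ in place of $d$. The bound $1+L/2$ follows as before.
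\end{proof}

\end{document}
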